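# Multiscale adaptive regression with unlimited iterations or without separated jumps

Claude

*Autonomous unpublished manuscript*

**Summary.** The multiscale adaptive regression model of Li *et al.* (2011) estimates a parameter at each of $N$ voxels from $n$ subjects by repeatedly reweighting neighbouring voxels. Its normal and $\chi^2$ limit theory covers a fixed number of iterations, fixed or well-separated parameter values, and a tuning constant with $\log N\ll C_n\ll n$. We prove two finite sample theorems for the same iteration, with its usual exponential kernel and without the stop check. Both assume a smooth quasi-likelihood with stretched exponential tails, and that no weighted average of scores over a neighbourhood is nearly degenerate. The spatial dependence is otherwise arbitrary. The first theorem concerns piecewise constant images whose regions fill a fixed share of each neighbourhood. For jumps of fixed size, the limits hold uniformly over all iterations, $C_n=o(n/\log n)$ may diverge arbitrarily slowly, and $\log N$ may be a small power of $n$, or a small multiple of $n$ under sub-Gaussian tails. The second theorem needs no separation of parameter values. It holds for a fixed number of iterations, centres the estimate at the parameter defined by its weights, and requires $C_n=o(n)$ to dominate a power of a local index that never exceeds $1+\log N$. A counter-example shows that the two extensions cannot be combined.

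*Keywords*: Adaptive weights; Berry–Esseen bound; Change of measure; Multiscale adaptive regression; Propagation–separation; Wald test

## 1. Introduction

Group studies in neuroimaging relate images from $n$ subjects to covariates at each of $N$ voxels, where $N$ is typically far larger than $n$. Neighbouring voxels often share a parameter value, so pooling them improves precision, but pooling across an edge introduces bias. The propagation–separation approach of Polzehl and Spokoiny (2000, 2006) learns which voxels to pool by iterating between estimates and weights. Li *et al.* (2011) carried this idea over to quasi-likelihood models for multiple subjects, in their multiscale adaptive regression model (MARM) and its multiscale adaptive estimation and testing (MAET) procedure. Their main result, theorem 2, gives consistency and asymptotic normality of the adaptive estimate and a $\chi^2$ limit for its Wald statistic.

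The existing theory has three limitations.

First, the number of iterations is fixed, although the recommended use of the method is to take many small steps.

Second, the constant $C_n$ that scales the similarity between voxels must satisfy $\log N\ll C_n\ll n$. For the recommended $C_n\asymp\log n$, this allows fewer voxels than any power of $n$. Li *et al.* (2011) proposed weakening this condition by assuming spatial smoothness. The condition is easily removed when each estimate depends on boundedly many voxels, but that argument fails for large neighbourhoods or long runs.

Third, the parameter image is fixed, so that unequal values eventually become easy to distinguish. Differences of order $(C_n/n)^{1/2}$, which the weights neither accept nor reject, are excluded.

The closest later work is that of Zhu *et al.* (2014). They let $N$ diverge in a linear model with spatially correlated errors and piecewise smooth coefficients. They retained a finite number of iterations and the range $\log N\ll C_n\ll n$, and imposed conditions on the jumps. For a single image with independent observations, Becker and Mathé (2013) derived error bounds from a propagation condition, using a union bound over locations and iterations. Shen *et al.* (2020) proved oracle limits for similarity-weighted fusion of finitely many sources.

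The aim of this paper is to relax these limitations without changing the estimator. We use the exponential similarity kernel and assumptions (A1)–(A3) below, which impose smoothness in the parameter, light tails and non-degenerate pooled scores.

Theorem 1 treats separated piecewise constant images. It gives a normal approximation whose error does not depend on the number of iterations. It requires no relation between $C_n$ and $N$ and no spatial smoothness of the data. For fixed jumps and sub-Gaussian tails, $N$ may grow exponentially in $n$.

Theorem 2 treats arbitrary parameter images and a fixed number of iterations, with the estimate centred at the parameter defined by its own weights. Its error depends on the image through a single local index. Weighted centring appears in Zhu *et al.* (2014), under their jump conditions, and data-dependent targets are familiar from Berk *et al.* (2013).

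Both proofs control the adaptive weights by a change of measure. This device is standard, and Russo and Zou (2016) used a version of it to bound selection bias. Here we feed the resulting bound back into the next set of weights. For separated images this gives a contraction, so that errors do not accumulate.

Section 2 describes the model and procedure and states the theorems. Section 3 gives two counter-examples, and Section 4 discusses what remains open. All proofs are in Appendix A.

## 2. Multiscale adaptive regression model

### 2.1. Model formulation

Let $\mathcal D\subset R^3$ be a set of $N$ voxels. We observe independent and identically distributed subjects $(\mathbf x_i,\{Y_i(d):d\in\mathcal D\})$, $i=1,\ldots,n$. The working log-likelihood at voxel $d$ is $\ell_i(d,\theta)=\log p\{Y_i(d)|\mathbf x_i,\theta\}$, and it may be misspecified. The parameter space $\Theta\subset R^p$ is fixed, compact and convex, with non-empty interior. Let $\theta_*(d)$ maximize $m(d,\theta)=E\ell_i(d,\theta)$, and put
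$$\psi_i(d)=\partial\ell_i\{d,\theta_*(d)\},\qquad H(d)=-\partial^2m\{d,\theta_*(d)\},\qquad Z(d)=n^{-1/2}\sum_{i=1}^n\psi_i(d).$$
Derivatives are taken in $\theta$. We write $|\cdot|$ for the Euclidean norm of an array, $\|\cdot\|_q$ for the $L^q$-norm and $P_n$ for the average over subjects.

For weights $w$ and a function $f$ on $\mathcal D$, write $w[f]=\sum_{d'}w(d')f(d')$. For a probability vector $w$, define
$$J(w)=\sum_{d',d''}w(d')w(d'')E\{\psi_i(d')\psi_i(d'')^{\mathrm T}\},\qquad V(w)=w[H]^{-1}J(w)\,w[H]^{-1}.$$

Let $h_0=0$, let $h_1,h_2,\ldots$ be any positive radii, and let $B(d,h)$ be the set of voxels within distance $h$ of $d$, called a sphere. The kernel $K_{\rm loc}$ takes values in $[0,1]$, equals 1 at 0 and vanishes outside $[0,1]$. The location weights $k_s(d,\cdot)$ form the probability vector proportional to $K_{\rm loc}(|d-\cdot|/h_s)$, and $k_0(d,\cdot)$ is the point mass at $d$.

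The following assumptions are imposed at every voxel, with one constant $L\geq1$. Everything except $L$ and $\Theta$ may change with $n$.

**(A1)** The function $\ell_i(d,\theta)$ is integrable, and is three times continuously differentiable in $\theta$ near $\Theta$. The envelope $G_i(d)=\max_{1\le j\le3}\sup_\Theta|\partial^j\ell_i(d,\theta)|$ satisfies $\|G_i(d)\|_q\le Lq^L$ for all $q\ge1$.

**(A2)** The ball of radius $1/L$ about $\theta_*(d)$ lies in $\Theta$, and $m\{d,\theta_*(d)\}-m(d,\theta)\ge|\theta-\theta_*(d)|^2/L$ on $\Theta$.

**(A3)** $J(w)\ge I_p/L$ for every probability vector $w$ supported on a sphere $B(d,h_s)$.

Some results also need a separated image. Let $\mathcal R(d)=\{d':\theta_*(d')=\theta_*(d)\}$.

**(A4)** For every $s$, the set $\mathcal R(d)$ has $k_s(d,\cdot)$-mass at least $1/L$. Moreover, $|\theta_*(d')-\theta_*(d)|\ge\delta_n$ for $d'\in B(d,h_s)\setminus\mathcal R(d)$, where $0<\delta_n\le1$.

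The oracle weights $\pi_s(d,\cdot)$ are $k_s(d,\cdot)$ conditioned on $\mathcal R(d)$.

### 2.2. Examples

*Example 1.* Let $Y_i(d)=\mathbf x_i^{\mathrm T}\theta_*(d)+\varepsilon_i(d)$ be fitted by least squares, with $\theta_*(d)$ bounded away from the boundary of $\Theta$. Suppose that the covariates are bounded, that $E(\mathbf x_i\mathbf x_i^{\mathrm T})$ is uniformly positive definite, and that the errors are centred, uniformly sub-Gaussian and independent of $\mathbf x_i$. Then (A1) and (A2) hold, $G_i(d)$ is sub-Gaussian, and $J(w)=E(\mathbf x_i\mathbf x_i^{\mathrm T})\operatorname{var}(w[\varepsilon_i])$.

Thus (A3) holds for spheres of any size if the error covariances within a sphere are bounded below by a positive constant, as with a subject effect plus white noise. It also holds if the spheres contain boundedly many voxels and have uniformly positive definite error covariance matrices.

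*Example 2.* For logistic regression with bounded covariates, $G_i(d)$ is bounded. For the Gaussian likelihood in example 1, with an unknown precision in a compact subset of $(0,\infty)$, $G_i(d)$ is sub-exponential. Both satisfy (A1).

### 2.3. Multiscale adaptive estimation and testing procedure

Set $w_0=k_0$. Given $w=w_s(d,\cdot)$, let $\hat\theta_s(d)$ be a measurable maximizer of $w[P_n\ell(\cdot,\theta)]$ over $\Theta$. Compute
$$\hat H_s(d)=-w[P_n\partial^2\ell\{\cdot,\hat\theta_s(d)\}],\qquad \hat J_s(d)=P_n\big(w[\partial\ell\{\cdot,\hat\theta_s(d)\}]\big)^{\otimes2},$$
where $x^{\otimes 2}=xx^{\mathrm T}$. Put $\hat V_s=\hat H_s^{-1}\hat J_s\hat H_s^{-1}$, or $\hat V_s=I_p$ if either matrix is singular. The next probability vector is
$$w_{s+1}(d,d')\propto k_{s+1}(d,d')\exp\Big[-\frac n{C_n}\{\hat\theta_s(d')-\hat\theta_s(d)\}^{\mathrm T}\hat V_s(d)^{-1}\{\hat\theta_s(d')-\hat\theta_s(d)\}\Big].\tag{1}$$
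This is the iteration in equations (8)–(15) of Li *et al.* (2011), with their choice $K_{\rm st}(u)=\exp(-u)$. We study it at a non-random step $s$, without the stop check.

Let $R:\Theta\to R^r$ have continuous first and second derivatives bounded by $L$. Assume that $\dot R\dot R^{\mathrm T}\ge I_r/L$ at every $\theta_*(d)$, where $\dot R=\partial R$. Suppressing $s$ and $d$ on the right-hand sides, define
$$T_s(d;\theta)=n^{1/2}\hat J^{-1/2}\hat H(\hat\theta-\theta),$$
$$W_s(d;\mathbf b)=n\{R(\hat\theta)-\mathbf b\}^{\mathrm T}\{\dot R(\hat\theta)\hat V\dot R(\hat\theta)^{\mathrm T}\}^{-1}\{R(\hat\theta)-\mathbf b\}.$$
Each is set to 0 when undefined. These are the two statistics in theorem 2 of Li *et al.* (2011).

### 2.4. Theoretical properties

We begin with long runs. Put $\nu=1$ if $\|G_i(d)\|_q\le Lq^{1/2}$ for all $d$ and $q\geq 1$, and $\nu=1/(4L+4)$ otherwise. Let $\Phi_p$ be the $N(0,I_p)$ distribution.

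**Theorem 1.** Suppose that (A1)–(A4) hold. There is a constant $M$, depending only on $L$ and $\Theta$, with the following property. Assume that
$$C_n\ge M,\qquad MC_n\log C_n\le n\delta_n^2,\qquad M\log N\le\min(n\delta_n^2,n^\nu).\tag{2}$$
Put $\eta=C_n^{-1}+n^{-1/2}$ and $\epsilon=M\eta\log^M(6/\eta)$. Then, for every voxel $d$ and every $s\ge0$,

(a) with $\pi=\pi_s(d,\cdot)$,
$$P\big(\big|n^{1/2}\{\hat\theta_s(d)-\theta_*(d)\}-\pi[H]^{-1}\pi[Z]\big|>\epsilon\big)\le\epsilon;$$

(b) $|P[T_s\{d;\theta_*(d)\}\in\mathcal A]-\Phi_p(\mathcal A)|\le\epsilon$ for every convex Borel set $\mathcal A$;

(c) $|P(W_s[d;R\{\theta_*(d)\}]\le x)-P\{\chi^2(r)\le x\}|\le\epsilon$ for every $x$.

Part (a) says that the adaptive estimate has the same leading term as the estimate that knows the regions. Parts (b) and (c) give the normal and null $\chi^2$ limits along any sequence $s=s_n$, however fast it grows, provided that $n\to\infty$ and $C_n\to\infty$.

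For jumps of fixed size and a sub-Gaussian envelope, it is enough that
$$1\ll C_n\ll n/\log n,\qquad \log N\ll n.$$
In particular, $C_n\asymp\log n$ is valid with $N=\exp\{o(n)\}$ voxels, where the earlier condition required $N=n^{o(1)}$. Section 3 shows that the logarithm in the upper limit for $C_n$ is needed.

**Corollary 1.** Suppose that (A1)–(A4) hold, and fix $S$. For $s\le S$, theorem 1 holds without the last condition in (2), and hence for every $N$, with $M$ depending also on $S$.

With a fixed number of iterations, any jump size with $n\delta_n^2\to\infty$ is therefore allowed, if $C_n$ diverges sufficiently slowly.

We next drop (A4). Let $\theta^w_s(d)$ be a measurable maximizer of $w[m(\cdot,\theta)]$ over $\Theta$, where $w=w_s(d,\cdot)$. This is the population parameter for the weights that the procedure has selected. Fix $S$, and let $\Lambda\ge1$ satisfy
$$\sum_{d'}k_s(d,d')\,\mathbf 1\{n|\theta_*(d')-\theta_*(d)|^2\le C_n\Lambda\}\ge e^{-\Lambda}\qquad(d\in\mathcal D,\ s\le S).\tag{3}$$
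If each sphere contains at most $N_B\le N$ voxels, then $k_s(d,d)\ge1/N_B$. Thus $\Lambda=1+\log N_B$ works for every image. Under the first half of (A4), $\Lambda=1+\log L$ works for every $N$, however small the jumps.

**Theorem 2.** Suppose that (A1)–(A3) and (3) hold and that $1\le C_n\le n$. There is a constant $M$, depending only on $L$, $\Theta$ and $S$, such that, for every $d$ and $s\le S$,

(a) for every $q\ge1$,
$$\|\hat\theta_s(d)-\theta_*(d)\|_q+\|\theta_s^w(d)-\theta_*(d)\|_q\le M(\Lambda q)^M(C_n/n)^{1/2};$$

(b) parts (b) and (c) of theorem 1 hold with $\theta^w_s(d)$ in place of $\theta_*(d)$ and with
$$\epsilon=M\eta\{\Lambda\log(6/\eta)\}^M,\qquad\eta=C_n^{-1/2}+(C_n/n)^{1/2}.$$

For spheres of bounded size, both limits therefore hold uniformly over all parameter images throughout the range $1\ll C_n\ll n$. For $C_n=n^{0.4}$, they hold uniformly over all images whenever $\log N=n^{o(1)}$. In a common testing problem the random centre disappears.

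**Corollary 2.** Under the conditions of theorem 2, let $\ell_i(d,\theta)=-\{Y_i(d)-\mathbf x_i^{\mathrm T}\theta\}^2/2$ and let $R$ be linear. If $R\{\theta_*(d')\}=\mathbf b_0$ throughout $B(d,h_s)$, then
$$\sup_x|P\{W_s(d;\mathbf b_0)\le x\}-P\{\chi^2(r)\le x\}|\le\epsilon.$$

The unmodified Wald test for the absence of a group effect in a sphere is thus asymptotically valid whenever $\epsilon\to0$. The images of the intercept and other nuisance coefficients need not be smooth, piecewise constant or separated, although they enter the weights.

## 3. Counter-examples

Take $p=1$, $\Theta=[-2,2]$, $\ell_i(d,\theta)=-\{Y_i(d)-\theta\}^2/2$ and $K_{\rm loc}(u)=(1-u)_+$. Let $\varepsilon_i^+$ and $\varepsilon_i^-$ be independent $N(0,1)$ variables.

*Design I* has two voxels $d$ and $d'$ at distance $h_1/2$, with $Y_i(d)=\varepsilon_i^-$ and $Y_i(d')=\delta_n+\varepsilon_i^+$. It satisfies (A1)–(A4).

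*Design II* has a voxel $d$ at the origin, a set $\mathcal D_+$ of $n$ voxels within distance $0.1$ of $(1,0,0)$, and the set $\mathcal D_-=-\mathcal D_+$. All radii $h_s$, $s\ge1$, lie in $[1.5,1.75]$. The data are
$$Y_i(d)=\varepsilon_i^+,\qquad Y_i(d')=\pm2(C_n/n)^{1/2}+\varepsilon_i^\pm\quad(d'\in\mathcal D_\pm).$$
If $C_n=o(n)$, then for large $n$ it satisfies (A1)–(A3), and (3) holds with $\Lambda=4$ for all $s$.

**Theorem 3.**

(a) In design I, suppose that $n\delta_n^2\to\infty$ and $n\delta_n^2\le cC_n\log C_n$ for some $0<c<1/2$. Then $T_1\{d;\theta_*(d)\}\to\infty$ in probability.

(b) In design II, suppose that $1\ll C_n\ll n$ and $s=s_n\ge1+\log C_n$. Then
$$\limsup_{n\to\infty}P[T_s\{d;\theta_s^w(d)\}\le0]<0.36.$$

Part (a) shows that the second condition in (2) is sharp up to its constant. It includes $\delta_n=1$ and $C_n=3n/\log n$. For the exponential kernel, $C_n=o(n)$ alone therefore does not justify centring at $\theta_*(d)$, even with two voxels.

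Part (b) shows that the normal limit of theorem 2 can fail after about $\log C_n$ iterations. Hence it cannot hold for unlimited iterations and arbitrary images together.

## 4. Discussion

For separated images, the MAET iteration may run for any prescribed number of steps, and $C_n$ need not grow with the number of voxels. For a fixed number of steps, separation is needed only to identify the weighted parameter with $\theta_*(d)$.

The results have limits. They use the exponential kernel, and (A1) is stronger than the moment conditions that suffice for a fixed image. Assumption (A3) confines them to root-$n$ estimation, so it excludes independent noise in spheres with unboundedly many voxels. The bounds are uniform in $d$ and $s$ but concern one voxel and one non-random step at a time. They do not justify family-wise error corrections or the data-dependent stop check. We also do not know whether theorem 2 extends to $o(\log C_n)$ iterations.

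## Appendix A: Proofs

### A.1. Conventions

Write $C=C_n$ and $\mathbb G_n=n^{1/2}(P_n-E)$. The constant $M$ may change between occurrences. It depends only on $L$ and $\Theta$, and also on $S$ in Sections A.4 and A.5. Numbered constants depend only on $L$ and $\Theta$. By (A1) and (A2), the first three derivatives of $m$ are bounded by $M$, $E\psi_i(d)=0$, $2I_p/L\le H(d)\le MI_p$ and $J(w)\le MI_p$.

Write $X=O_*(x)$ if
$$\|X\|_q\le M(\Lambda q)^Mx\quad\text{for all }q\ge1,$$
uniformly in the voxels involved. In Sections A.3 and A.4 we take $\Lambda=1$ in this definition. A bound *on an event* $A$ refers to $\mathbf 1_AX$.

By the Hölder and Minkowski inequalities, these bounds can be added, multiplied and averaged with non-random probability weights. If $X=O_*(x)$ and $c>0$ is a constant, then $\mathbf 1(|X|>c)=O_*(x)$. An indicator that is $O_*(x)$ is also $O_*(x^2)$.

A *test function* is a random function $f\ge0$ on $\mathcal D$ with $f(d')=O_*(1)$. In a bound asserted for all test functions, the constant depends on $f$ only through the constant in $f(d')=O_*(1)$.

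Given a centre $d$, put
$$\Delta(d')=n^{1/2}\{\theta_*(d')-\theta_*(d)\},\qquad t(d')=|\Delta(d')|,$$
$$u_s(d)=n^{1/2}\{\hat\theta_s(d)-\theta_*(d)\},\qquad u_s^w(d)=n^{1/2}\{\theta^w_s(d)-\theta_*(d)\}.$$
We omit $s$ and $d$ when they are fixed. The noise is measured by
$$\zeta(d)=1+\sup_\Theta|\mathbb G_n\partial\ell(d,\theta)|+\sup_\Theta|\mathbb G_n\partial^2\ell(d,\theta)|,$$
$$\gamma(d)=1+\{P_nG(d)^2\}^{1/2},\qquad\xi(d,d')=|\mathbb G_n\{\psi(d)\psi(d')^{\mathrm T}\}|.$$

### A.2. Preliminary lemmas

**Lemma 1.** Let $k$ be a non-random probability vector. Let $w\ge0$ be random, with $w[1]\le1$ and $w\le e^\Gamma k$, where $0\le\Gamma=O_*(1)$. Then $w[f]=O_*(1)$ for every test function $f$, whatever the dependence between $w$ and $f$.

*Proof.* Suppose that $\|f(d')\|_q\le M(\Lambda q)^M$. For integers $j\ge1$ put $F_j=k[f^j]^{1/j}$. Then
$$\|F_j\|_q\le\|k[f^j]\|_q^{1/j}\le\max_{d'}\|f(d')\|_{jq}\le M(\Lambda jq)^M.$$
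Hence $F=\sum_jj^{-M-2}F_j=O_*(1)$. Hölder's inequality gives $w[f]\le e^{\Gamma/j}F_j$ for all $j$ simultaneously. Taking $j=\lfloor\Gamma\rfloor+1$ gives $w[f]\le e(\Gamma+1)^{M+2}F=O_*(1)$. ∎

**Lemma 2.** The variables $\zeta$, $\gamma$ and $\xi$ are $O_*(1)$. There are constants $c_0>0$ and $M_2\geq 1$ with the following properties. The variable $\zeta'=\zeta\,\mathbf 1(\zeta^2\le n^\nu)$ satisfies $E\exp(c_0\zeta'^2)\le2$. For $0<c\le1$ and $0<\sigma\le n^{\nu/2}$,
$$P(\zeta>c\sigma)+P(\gamma>M_2)+P(\xi>cn^{1/2})\le M\exp(-\sigma^2/M),\tag{4}$$
where $M$ depends also on $c$.

*Proof.* For independent centred real variables $X_i$ and $q\ge2$, theorem 4.1 of Pinelis (1994) gives
$$\Big\|\sum X_i\Big\|_q\le M\Big\{q^{1/2}\Big(\sum EX_i^2\Big)^{1/2}+q\big\|\max_i|X_i|\big\|_q\Big\}.$$
Thus, for $q\ge4$,
$$\|\mathbb G_ng\|_q\le M(q^{1/2}\|g\|_2+qn^{-1/4}\|g\|_q).\tag{5}$$
The Sobolev embedding of $W^{1,p+1}$ into the continuous functions on $\Theta$, with Jensen's inequality and Fubini's theorem, gives
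$$\big\|\sup_\Theta|F|\big\|_q\le M\sup_\Theta\{\|F(\theta)\|_q+\|\partial F(\theta)\|_q\}\qquad(q\ge p+1)$$
for a random continuously differentiable $F$. Apply this to the entries of $\mathbb G_n\partial\ell$ and $\mathbb G_n\partial^2\ell$. Using monotonicity of norms for small $q$, we obtain
$$\|\zeta\|_q\le M(q^{1/2}+q^{L+1}n^{-1/4})\qquad(q\geq1).$$
If $g$ is $G(d)^2$ or an entry of $\psi(d)\psi(d')^{\mathrm T}$, then (5) gives $\|\mathbb G_ng\|_q\le M(q^{1/2}+q^{2L+1}n^{-1/4})$. The first assertion follows.

When $\nu=1/(4L+4)$ and $1\le q\le n^\nu$, these bounds give $\|\zeta\|_q\le Mq^{1/2}$ and $\|(P_n-E)g\|_q\le Mn^{-1/4}$. Markov's inequality with $q=n^\nu$ then gives
$$P\{|(P_n-E)g|>c\}\le M\exp(-n^\nu/M).$$
When $\nu=1$, the bound $\|\zeta\|_q\le Mq^{1/2}$ follows by using the moment bound for sub-Gaussian sums in place of (5), and the last display is Bernstein's inequality.

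This bounds the last two terms of (4), with $M_2=1+(1+L^24^L)^{1/2}$. For the first term, use Markov's inequality with $q=\{c\sigma/(eM)\}^2$; the bound is trivial if this is less than 1.

Finally, $\|\zeta'\|_q\le Mq^{1/2}$ for all $q\ge1$, because $\zeta'\le q^{1/2}$ when $q>n^\nu$. Expanding the exponential gives $c_0$. ∎

The next lemma is deterministic. For $w=w_s(d,\cdot)$, define
$$\beta=w[\zeta+t],\qquad\rho=n^{-1/2}\Big\{w[\gamma(\beta+t)]+\sum_{d',d''}w(d')w(d'')\xi(d',d'')\Big\}.$$

**Lemma 3.** There are constants $M_1\ge1$ and $c_1>0$ such that
$$|u|\le M_1\beta,\qquad|u^w|\le M_1w[t],\tag{6}$$
and such that, whenever $\rho\le c_1$,
$$|\hat H-w[H]|+|\hat J-J(w)|\le M\rho,\tag{7}$$
$$M_1^{-1}I_p\le\hat V\le M_1I_p,\tag{8}$$
$$|u-u^w-w[H]^{-1}w[Z]|\le Mn^{-1/2}w[\zeta(\beta+t)],\tag{9}$$
$$|u^w-w[H]^{-1}w[H\Delta]|\le Mn^{-1/2}w[t^2].\tag{10}$$
When $\rho\le c_1$, the eigenvalues of $\hat H$, $\hat J$ and $\dot R(\hat\theta)\dot R(\hat\theta)^{\mathrm T}$ also lie in $[M_1^{-1},M_1]$. The same is always true of $V(w')$, for any probability vector $w'$ on a sphere.

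*Proof.* Put $x=|\theta-\theta_*(d)|$ and $y=|\theta_*(d')-\theta_*(d)|$. We claim that
$$m(d',\theta)-m\{d',\theta_*(d)\}\le-x^2/(4L)+Mxy.$$
If $y\le x/2$, the left-hand side is at most $-(x-y)^2/L+My^2$, by (A2) and Taylor's theorem. If $y>x/2$, it is at most $Mx(x+y)\le3Mxy$, by the mean value theorem, and $x^2\le2xy$. The claim follows in both cases.

At $\theta=\hat\theta$ we therefore have
$$0\le w\big[P_n\ell(\cdot,\hat\theta)-P_n\ell\{\cdot,\theta_*(d)\}\big]\le-x^2/(4L)+xn^{-1/2}w[Mt+\zeta].$$
This gives the first bound in (6). The same argument without the noise term gives the second.

Since $\gamma\ge1$, we have $n^{-1/2}\beta\le\rho$. For small $c_1$, both $\hat\theta$ and $\theta^w$ are thus interior points within $M\rho$ of $\theta_*(d)$. Also
$$|\hat H-w[H]|\le n^{-1/2}w[\zeta+M(|u|+t)]\le M\rho.$$
For a unit vector $v$, the $L^2(P_n)$-norms of $v^{\mathrm T}w[\partial\ell(\cdot,\hat\theta)]$ and $v^{\mathrm T}w[\psi]$ differ by at most $n^{-1/2}w[\gamma(|u|+t)]\le M\rho$. The square of the first is $v^{\mathrm T}\hat Jv$, and the square of the second is within $\rho$ of $v^{\mathrm T}J(w)v$. This proves (7). With (A3), all the eigenvalue bounds follow for small $c_1$ and large $M_1$.

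Subtracting the first-order conditions for $\hat\theta$ and $\theta^w$ gives
$$\tilde H(u-u^w)=w[\mathbb G_n\partial\ell(\cdot,\hat\theta)],$$
where $\tilde H$ is the average of $-w[\partial^2m]$ along the segment joining them. Here $|\tilde H-w[H]|\le Mn^{-1/2}\beta$, so $|\tilde H^{-1}|\le M$ for small $c_1$. The right-hand side is within $n^{-1/2}w[\zeta(|u|+t)]$ of $w[Z]$, and $|w[Z]|\le w[\zeta]$. This proves (9).

Finally, expand each term of $w[\partial m(\cdot,\theta^w)]=0$ about its own $\theta_*(d')$. This gives $|w[H(u^w-\Delta)]|\le Mn^{-1/2}w[(|u^w|+t)^2]$, and (10) follows from (6). ∎

**Lemma 4.** Let $\bar w$ be a non-random probability vector on $B(d,h_s)$, and let $n^{-1/2}\le\kappa\le\eta\le2$. Suppose that, on an event $A$ and for every test function $f$,
$$|w-\bar w|[f]=O_*(\eta),\qquad w[tf]=O_*(n^{1/2}\kappa).\tag{11}$$
Put $A'=A\cap\{\rho\le c_1\}$. Then $\mathbf 1_{A\setminus A'}=O_*(\kappa)$ and, on $A'$,
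$$u-u^w-\bar w[H]^{-1}\bar w[Z]=O_*(\eta),\qquad\hat V-V(\bar w)=O_*(\eta).\tag{12}$$
Parts (b) and (c) of theorem 1 hold with centre $\theta^w$ and
$$\epsilon=P(A^c)+M\eta\{\Lambda\log(6/\eta)\}^M.$$
If also $w[t]=O_*(\eta)$ on $A$, then parts (a)–(c) hold with this $\epsilon$, centre $\theta_*(d)$, and $\bar w$ in place of $\pi$.

*Proof.* On $A$ we have $w[f]\le\bar w[f]+|w-\bar w|[f]=O_*(1)$. Applying this twice shows that the double sum in $\rho$ is $O_*(1)$. Hence $\beta=O_*(n^{1/2}\kappa)$ and $\rho=O_*(\kappa)$ on $A$, which bounds $\mathbf 1_{A\setminus A'}$.

On $A$, the right-hand side of (9) is $O_*(\kappa)$, and $w[H]-\bar w[H]$, $w[Z]-\bar w[Z]$ and $J(w)-J(\bar w)$ are $O_*(\eta)$. Matrix inversion and the inverse square root are Lipschitz on positive definite matrices with eigenvalues bounded below. Lemma 3 therefore gives (12).

Let $\theta^\circ$ be the centre. For $\theta^\circ=\theta_*(d)$, the extra hypothesis and (6) give $u^w=O_*(\eta)$. In either case, on $A'$,
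$$n^{1/2}(\hat\theta-\theta^\circ)=\bar w[H]^{-1}\bar w[Z]+O_*(\eta),\qquad T=J(\bar w)^{-1/2}\bar w[Z]+O_*(\eta).$$
On the segment from $\theta^\circ$ to $\hat\theta$, the matrix $\dot R$ is within $M\rho$ of $\dot R_0=\dot R\{\theta_*(d)\}$. Thus $W=|U|^2$ on $A'$, where
$$U=\{\dot R_0V(\bar w)\dot R_0^{\mathrm T}\}^{-1/2}\dot R_0\,\bar w[H]^{-1}\bar w[Z]+O_*(\eta).$$
By Markov's inequality with $q=\log(6/\eta)$, the probability that $A'$ occurs and one of these three remainders exceeds $M\eta(\Lambda q)^M$ is at most $\eta$.

The leading terms of $T$ and $U$ are standardized sums of independent and identically distributed vectors with bounded third moments. Their laws are within $Mn^{-1/2}$ of the standard normal law on all convex sets (Bentkus, 2003). The standard normal probability of lying within distance $x$ of the boundary of a convex set is at most $Mx$ (Ball, 1993). Apply these facts to $\mathcal A$ for $T$, and to centred balls for $U$. Adding $P(A'^c)\le P(A^c)+M\Lambda^M\kappa$ completes the proof. ∎

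**Lemma 5.** Let $k$ be a probability vector, let $a$ and $b$ map $\mathcal D$ to $R^p$, and let $M_1^{-1}I_p\le V\le M_1I_p$. Define
$$x(d')=a(d')+b(d')-b(d),\qquad g=x^{\mathrm T}V^{-1}x,\qquad\phi(d')=|b(d')|+|b(d)|.$$
Put $\Gamma=-\log k[e^{-g}]\ge0$ and $w=ke^{\Gamma-g}$, so that $w\le e^\Gamma k$. If $\pi$ is $k$ conditioned on a set of $k$-mass $z>0$, then
$$\Gamma\le\log(1/z)+M_1\pi[(|a|+\phi)^2].\tag{13}$$
Moreover, with $Q=2\phi+(8M_1\Gamma)^{1/2}$,
$$w\le k\exp\{-|a|^2/(8M_1)\}\quad\text{at every voxel where }|a|>Q.\tag{14}$$

*Proof.* Jensen's inequality gives $k[e^{-g}]\ge z\exp(-\pi[g])$, which proves (13). Where $|a|>Q$, we have $g\ge|a|^2/(4M_1)$ and $\Gamma\le|a|^2/(8M_1)$, which proves (14). ∎

The weights $w_s(d,\cdot)$ given by (1) have this form, with
$$k=k_s(d,\cdot),\qquad a=C^{-1/2}\Delta,\qquad b=C^{-1/2}u_{s-1},\qquad V=\hat V_{s-1}(d),\tag{15}$$
whenever $\hat V_{s-1}(d)$ satisfies (8).

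### A.3. Proof of theorem 1

Put $\tau=n^{1/2}\delta_n\le n^{1/2}$. By (2), we may assume that $C\ge3$ and
$$\tau^2\ge32M_1(1+\log L)\,C\log C.$$

*Step 1: one update.* Let $s\ge1$, suppose that $\hat V_{s-1}(d)$ satisfies (8), and let $\pi=\pi_s(d,\cdot)$. Since $a=0$ on $\mathcal R(d)$, inequality (13) gives
$$\Gamma\le\log L+M_1\pi[\phi^2].\tag{16}$$
Consequently
$$C^{1/2}Q\le\tau/2+Q',\qquad Q'=C^{1/2}(2\phi+3M_1\pi[\phi^2]^{1/2}).$$

Consider a voxel of the sphere outside $\mathcal R(d)$, so that $t\ge\tau$. If $t>2Q'$, then (14) applies, and
$$t\exp\Big(-\frac{t^2}{8M_1C}\Big)\le(8M_1C)^{1/2}\exp\Big(-\frac{\tau^2}{16M_1C}\Big)\le\frac{(8M_1)^{1/2}}C.$$
If $t\le2Q'$, then $t\le(2Q')^3/\tau^2\le8Q'^3/C$. Hence, at every voxel,
$$wt\le C^{-1}\{(8M_1)^{1/2}k+8Q'^3\,\mathbf 1(2Q'\ge\tau)\,w\}.\tag{17}$$

Let $K=e^{-g}$, and let $z_0\le w[t]$ be the $w$-mass outside $\mathcal R(d)$. On $\mathcal R(d)$ we have $w\,\pi[K]=(1-z_0)\pi K$, so
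$$w-\pi=w\,\pi[1-K]-(1-K)\pi-z_0K\pi,\qquad0\le1-K\le M_1\phi^2.\tag{18}$$
Outside $\mathcal R(d)$ we have $|w-\pi|=w\le wt$.

Now let $A$ be an event on which $\hat V_{s-1}(d)$ satisfies (8) and $u_{s-1}(d')=O_*(1)$ for all $d'$. On $A$, the variables $C^{1/2}\phi$, $Q'$ and $\Gamma$ are $O_*(1)$. Lemma 1 applied to $\mathbf 1_Aw$, together with (17) and (18), gives
$$w[tf]+|w-\pi|[f]=O_*(C^{-1})\quad\text{on }A\tag{19}$$
for every test function $f$. For $s=0$ the left-hand side is 0.

*Step 2: one event for all iterations.* Put $\sigma^2=\min(\tau^2,n^\nu)$ and $c=\min\{c_1/(4M_2),1/(41M_1^2)\}$. Let
$$\Omega=\{\max\zeta\le c\sigma,\ \max\gamma\le M_2,\ \max\xi\le cn^{1/2}\},$$
with maxima over all voxels or pairs of voxels. By (4), $P(\Omega^c)\le MN^2\exp(-\sigma^2/M)$. If the constant in (2) is sufficiently large, this is at most $M\exp\{-\sigma^2/(2M)\}$. Since $\sigma^2\ge\min(C,n^\nu)$, we obtain $P(\Omega^c)\le M\eta$.

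We claim that, on $\Omega$, for every $s$ and $d$,
$$w_s[t]\le1,\qquad\hat V_s(d)\text{ satisfies (8)},\qquad|u_s(d)|\le2M_1w_s[\zeta].\tag{20}$$
The first statement is trivial at $s=0$. Suppose that it holds at step $s$ for all $d$. As $1\le\zeta\le c\tau$, we have $\beta\le2w_s[\zeta]\le2c\tau$ and $\rho\le3M_2c+c\le c_1$. Lemma 3 gives the other two statements.

At the next update, $C^{1/2}\phi\le4M_1c\tau$, so $Q'\le20M_1^2c\tau<\tau/2$. Thus (17) gives $w_{s+1}[t]\le(8M_1)^{1/2}/C\le1$, by the first condition in (2). This proves the claim.

*Step 3: contraction.* Put $\lambda=c_0/(8M_1^2)$ and
$$\mu_s=\max_dE\big[\mathbf 1_\Omega\exp\{\lambda|u_s(d)|^2\}\big].$$
By (2), we may assume that $C\ge4M_1/\lambda$. Let $\pi'$ be the average of $\pi_s(d,\cdot)$ and the point mass at $d$. On $\Omega$, inequality (16) gives
$$\Gamma\le\log L+4M_1C^{-1}\pi'[|u_{s-1}|^2]\le\log L+\lambda\pi'[|u_{s-1}|^2].$$
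Also $\zeta=\zeta'$ on $\Omega$. Using (20), the bound $w_s\le e^\Gamma k_s$ and Jensen's inequality twice, we obtain, on $\Omega$,
$$\exp\{2\lambda|u_s(d)|^2\}\le w_s[\exp(c_0\zeta'^2)]\le L\,\pi'[\exp(\lambda|u_{s-1}|^2)]\;k_s[\exp(c_0\zeta'^2)].$$
Take square roots, multiply by $\mathbf 1_\Omega$ and apply the Cauchy–Schwarz inequality. Since $\pi'$ and $k_s$ are non-random, lemma 2 yields
$$\mu_s\le(2L\mu_{s-1})^{1/2}.$$
By (20) and lemma 2, $\mu_0\le2$. Hence $\mu_s\le2L$ for all $s$. In particular, $u_s(d)=O_*(1)$ on $\Omega$, with a constant that does not depend on $s$.

*Step 4: conclusion.* By steps 2 and 3, (19) holds with $A=\Omega$ and constants independent of $s$. Apply lemma 4 with $\bar w=\pi_s(d,\cdot)$, $\kappa=n^{-1/2}$ and $\eta=C^{-1}+n^{-1/2}$. ∎

### A.4. Proof of corollary 1

Step 1 above uses no condition on $N$. We show by induction on $s\le S$ that $u_s(d)=O_*(1)$, and that $\hat V_s(d)$ satisfies (8) on an event $E_s(d)$ with $\mathbf 1_{E_s(d)^c}=O_*(n^{-1/2})$.

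Let $A$ be the whole sample space if $s=0$, and $E_{s-1}(d)$ otherwise. Then (19) holds on $A$. Apply lemma 4 as in step 4, and put $E_s(d)=A'$. The indicator of its complement is $O_*(n^{-1/2})$.

On $A'$, we have $u_s(d)=O_*(1)$ by (6) and (12). Off $A'$, compactness gives $|u_s(d)|\le Mn^{1/2}$, so $\mathbf 1_{A'^c}u_s(d)=O_*(1)$. This completes the induction. Lemma 4 gives parts (a)–(c), because $P(A^c)\le Mn^{-1/2}$. ∎

### A.5. Proofs of theorem 2 and corollary 2

Put $\kappa=(C/n)^{1/2}$, $\eta=C^{-1/2}+\kappa$, $a=C^{-1/2}\Delta$ and $b_s=C^{-1/2}u_s$. We compare the procedure with a non-random iteration. Set $\bar w_0=k_0$. Given $\bar w=\bar w_s(d,\cdot)$, put
$$\bar b_s(d)=\bar w[H]^{-1}\bar w[Ha],\qquad\bar V_s(d)=V(\bar w).$$
Let $\bar w_{s+1}(d,\cdot)$ be the weights of lemma 5 with $k=k_{s+1}(d,\cdot)$, $b=\bar b_s$ and $V=\bar V_s(d)$.

We prove the following by induction on $s\le S$, uniformly in $d$:

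(i) $\bar b_s(d)=O_*(1)$ and $b_s(d)-\bar b_s(d)=O_*(\eta)$;

(ii) there is an event $E_s(d)$, with $\mathbf 1_{E_s(d)^c}=O_*(\kappa)$, on which (8) holds and $\hat V_s(d)-\bar V_s(d)=O_*(\eta)$.

Let $A$ be the whole sample space if $s=0$, and $E_{s-1}(d)$ otherwise. Put $\omega=w+\bar w$. We first show that, on $A$ and for every test function $f$,
$$\omega[(1+|a|)^3f]=O_*(1),\qquad|w-\bar w|[(1+|a|)f]=O_*(\eta).\tag{21}$$
This is immediate for $s=0$, so let $s\ge1$.

Apply lemma 5 with the choices (15), conditioning on the set in (3). By (i) at step $s-1$, $\phi=O_*(1)$. Thus
$$\Gamma\le\Lambda+M_1\pi[(\Lambda^{1/2}+\phi)^2]=O_*(1),\qquad Q=O_*(1).$$
Split the voxels according to whether $|a|\le Q$. By (14) and lemma 1,
$$w[(1+|a|)^3f]\le w[(1+Q)^3f]+Mk[f]=O_*(1).$$
The same argument applies to $\bar w$. This proves the first part of (21).

Let $\bar x$, $\bar g$ and $\bar\Gamma$ be the quantities of lemma 5 for $\bar w$. By (i) and (ii) at step $s-1$,
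$$|g-\bar g|\le M|x-\bar x|(|x|+|\bar x|)+M|\hat V_{s-1}(d)-\bar V_{s-1}(d)|\,|\bar x|^2\le\eta(1+|a|)^2F$$
on $A$, for a test function $F$.

Since $e^{\bar\Gamma-\Gamma}=\bar w[e^{\bar g-g}]$, Jensen's inequality gives $\Gamma-\bar\Gamma\le\bar w[|g-\bar g|]$. By symmetry, $|\Gamma-\bar\Gamma|\le\omega[|g-\bar g|]$. The inequality $|y-y'|\le(y+y')|\log y-\log y'|$ for positive $y$ and $y'$ now gives
$$|w-\bar w|\le\omega\cdot\{|g-\bar g|+\omega[|g-\bar g|]\}.$$
The second part of (21) follows from the first and the last two displays.

As $t=C^{1/2}|a|$, the bounds (21) imply (11) and $\bar b_s(d)=O_*(1)$. Apply lemma 4 and put $E_s(d)=A'$. This gives (ii). On $A'$, (12) gives $u-u^w=O_*(1)$. By (10) and (21), on $A'$,
$$b_s(d)=w[H]^{-1}w[Ha]+O_*(C^{-1/2}+\kappa)=\bar b_s(d)+O_*(\eta).$$
Off $A'$, compactness gives $|b_s(d)|+|\bar b_s(d)|\le M/\kappa$, while $\mathbf 1_{A'^c}=O_*(\kappa^2)$. This proves (i) and completes the induction.

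By (6) and (21), both differences in part (a) of theorem 2 are $O_*(\kappa)$ on $A$. Off $A$ they are bounded, and $\mathbf 1_{A^c}=O_*(\kappa)$. This proves part (a). Part (b) follows from lemma 4, because $P(A^c)\le M\Lambda^M\kappa$.

For least squares, $m(d,\cdot)$ is quadratic with the same Hessian at all voxels, so $\theta^w=w[\theta_*]$. Under the hypothesis of corollary 2, $R(\theta^w)=\mathbf b_0$, and the corollary follows from part (b). ∎

### A.6. Proof of theorem 3

In both designs, the following statements hold with probability tending to 1. All voxelwise sample means are interior to $\Theta$, so every estimate is a weighted mean and $\hat H=1$. Every $\hat V$ is the sample variance of a convex combination of $\varepsilon_i^+$ and $\varepsilon_i^-$, and all such variances lie in $[1/3,3/2]$. We work on this event, and put $Z_\pm=n^{-1/2}\sum_i\varepsilon_i^\pm$.

*Part (a).* Put $\tau=n^{1/2}\delta_n$ and fix $c'\in(c,1/2)$. The hypotheses force $C\to\infty$. The exponent in (1) is $-\tau^2\{1+o_p(1)\}/C$, and $k_1(d,d')=1/3$. Thus, with probability tending to 1,
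$$3\tau w_1(d,d')\ge\tau\exp\{-c'\tau^2/(cC)\}\ge\min(\tau e^{-c'/c},\,C^{1/2-c'}).$$
The last step treats the cases $\tau^2\le C$ and $\tau^2>C$ separately. The minimum diverges, and $u_1(d)=\tau w_1(d,d')+O_p(1)$. This proves part (a).

*Part (b).* Measure the estimates in units of $(C/n)^{1/2}$. The sample means are $y_\pm=\pm2+C^{-1/2}Z_\pm$ on $\mathcal D_\pm$, and $C^{-1/2}Z_+$ at $d$. Put $\alpha=(y_+-y_-)/2$, and let $x_s$ be the estimate at $d$ minus $(y_++y_-)/2$. Then $x_0=C^{-1/2}(Z_+-Z_-)/2$. With probability tending to 1, all the means lie in $[-3,3]$, $\alpha\ge1.9$ and $|x_0|\ge1/C$. We restrict to this event also. The terms $O(1/n)$ below are uniform in $s$.

All exponents in (1) are bounded. Hence the voxel $d$ has weight $O(1/n)$ in every average after step 0. No sphere centred in $\mathcal D_+$ meets $\mathcal D_-$, and conversely, so the estimates on $\mathcal D_\pm$ equal $y_\pm+O(1/n)$.

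Let $\lambda_s^\pm$ be the mass that $w_s(d,\cdot)$ gives to $\mathcal D_\pm$. The location weights are symmetric, so
$$\log(\lambda_{s+1}^+/\lambda_{s+1}^-)=4\alpha x_s/\hat V_s(d)+O(1/n).$$
Therefore
$$\lambda_{s+1}^+-\lambda_{s+1}^-=\tanh\{2\alpha x_s/\hat V_s(d)\}+O(1/n),\qquad x_{s+1}=\alpha(\lambda_{s+1}^+-\lambda_{s+1}^-)+O(1/n).$$
Here $2\alpha/\hat V_s(d)\ge2.5$. By concavity and monotonicity, $1.9\tanh(2.5x)\ge3.2\min(x,1/2)$ for $x\ge0$. Since $C=o(n)$, induction shows that, for large $n$, $x_s$ has the sign of $Z_+-Z_-$ and $|x_s|\ge\min(3^s/C,1/2)$.

For $s\ge1+\log C$ we thus have $|x_{s-1}|\ge1/2$. Consequently $\lambda_s^+-\lambda_s^-$ has the sign of $Z_+-Z_-$ and modulus at least $1/2$. It follows that
$$n^{1/2}\{\hat\theta_s(d)-\theta_s^w(d)\}=w_s[Z]\ge\frac{Z_++Z_-}2+\frac{|Z_+-Z_-|}4+o_p(1).$$
The variables $Z_++Z_-$ and $Z_+-Z_-$ are independent centred normal variables with equal variance. In their plane, the leading expression is non-positive on a cone of angle $2\arctan2<127^\circ$. This cone has probability less than $0.36$. ∎
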